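# The Convex Wall: A Superlinear Sample Threshold for PhaseLift under Power-Law Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace minimisation (PhaseLift) recovers a $V\times V$ positive semidefinite matrix of rank $D\ll V$ from about $3VD$ isotropic Gaussian measurements. We determine its threshold for the dense Gaussian designs $\Sigma^{1/2}G\Sigma^{1/2}$ with $\Sigma=\mathrm{diag}(j^{-s})$, given noiseless data and an exact solver. For a Gaussian ground-truth factor, fixed $s>0$ and $V/D\to\infty$, the threshold has order

$$
VD\,(V/D)^{\min(s,1)/(2s+1)},
$$

with an extra factor $\log^{1/3}(V/D)$ at $s=1$. Every power law therefore destroys linear sample complexity, and Zipf's law is the worst. We compute the leading constant, which remains random when $s>1$ and $D$ is fixed. Far below the threshold, the relative error is at least $1-o(1)$. Reweighting the trace can reverse the effect: a deterministic positive definite weight attains the parameter count $(1+o(1))VD$ if and only if $s\ge1$. We also give a finite-dimensional formula for the excess of the threshold over the parameter count, valid up to absolute constants for every positive definite $\Sigma$ and weight.

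## 1. Introduction

Convex relaxation is usually the safe choice in low-rank recovery. Under isotropic Gaussian measurements it is exact as soon as the number of measurements is about three times the number of parameters [3, 4]. Kyo [1] recently studied matrix sensing with a power-law measurement spectrum of exponent $s$, and traced the failure of several optimizers to their numerical precision. For PhaseLift, that paper reports a benefit from moderate skew, followed by a wall attributed to the solver tolerance.

A wall caused by tolerance disappears when the tolerance is zero. We ask whether PhaseLift still has a wall when it is solved exactly.

**Main claim.** It does, and the obstruction is a shortage of measurements. For a Gaussian ground-truth factor, fixed $s>0$ and $R:=V/D\to\infty$, the recovery threshold $m^\ast$ has the order in probability of

$$
\boxed{\;\bar m:=VD\times\begin{cases}R^{\,s/(2s+1)},&0<s<1,\\ (R\log R)^{1/3},&s=1,\\ R^{\,1/(2s+1)},&s>1.\end{cases}}\tag{1}
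$$

Mass placed on common coordinates costs little trace but changes the measurements a great deal. The program uses it to imitate the signal from the rare coordinates, and then discards them.

**Summary of results and scope.**

1. **General covariances (§3).** For every positive definite covariance and weight, and every rank-$D$ ground truth, one scalar equation determines the excess over the parameter count up to absolute constants.
2. **The sharp wall (§4).** We prove (1) with its leading constant.
3. **Collapse below the wall (§5).** If $m=o(\bar m)$, PhaseLift does asymptotically no better than the zero matrix. This range includes sample sizes at which the Burer–Monteiro loss has no spurious local minima.
4. **Reweighting (§6).** We find the exponent for each objective $\mathrm{Tr}(\Sigma^\theta X)$ with $0\le\theta<1$. We also show that a deterministic positive definite weight can reach $(1+o(1))VD$ exactly when $s\ge1$.

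Items 2–4 concern the asymptotic regime of (1). The closest earlier work is a two-block matrix completion example of Salakhutdinov and Srebro [5], which we compare with our results in §7.1.

## 2. Problem Setup

**Designs and program.** Let $\mathbb S^V$ be the real symmetric matrices with the Frobenius inner product. A standard Gaussian element of $\mathbb S^V$ has the law of $(Z+Z^\top)/2$, where $Z$ has independent $\mathcal N(0,1)$ entries. Let $G_1,\dots,G_m$ be independent such matrices and put $A_i=\Sigma^{1/2}G_i\Sigma^{1/2}$, with $\Sigma\succ0$.

The ground truth is $M^\ast=UU^\top$, where $U\in\mathbb R^{V\times D}$ has rank $D$ with $1\le D<V$ and is independent of the designs. For a weight $\Gamma\succ0$, we solve

$$
\min_{X\succeq0}\ \mathrm{Tr}(\Gamma X)\quad\text{subject to}\quad\langle A_i,X\rangle=\langle A_i,M^\ast\rangle,\quad i\le m.\tag{2}
$$

PhaseLift is the case $\Gamma=I$. The program *succeeds* if $M^\ast$ is its unique minimiser. The scalar normalisations in [1] do not affect success or relative error. The parameter count is $d=VD-D(D-1)/2$.

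**Whitened coordinates.** In the variable $Y=\Sigma^{1/2}X\Sigma^{1/2}$, the measurement map $\mathcal G(Y)=(\langle G_i,Y\rangle)_{i\le m}$ is isotropic. The cost becomes $\langle B,Y\rangle$ with $B=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$.

Let $P$ project onto the range of $\Sigma^{1/2}U$, and put $Q=I-P$ and $n=V-D$. Write $B_Q\in\mathbb S^n$ for the compression of $B$ to the range of $Q$, and $\mu_1\le\dots\le\mu_n$ for its eigenvalues. Define

$$
\beta^2:=\|B-QBQ\|_F^2=2\,\mathrm{Tr}(PB^2)-\mathrm{Tr}(PBPB).\tag{3}
$$

Then $\mathrm{Tr}(PB^2)\le\beta^2\le2\,\mathrm{Tr}(PB^2)$.

**The power-law regime.** From §4 onwards, unless stated otherwise:

- $\Sigma=\mathrm{diag}(j^{-s})_{j\le V}$ with $s>0$ fixed;
- the rows $u_j$ of $U$ are independent standard Gaussian vectors;
- $R=V/D\to\infty$, with $D$ bounded or growing.

Implied constants may depend on fixed exponents. We write $X\sim_PY$ if $X/Y\to1$ in probability, and $X\asymp_PY$ if both ratios are bounded in probability. The symbols $M_+$ and $M_-$ denote the positive and negative parts of a symmetric matrix, and $\|\cdot\|$ is the operator norm.

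**Standard tools.** The statistical dimension of a closed convex cone $\mathcal C$ is $\delta(\mathcal C)=\mathbb E|\Pi_{\mathcal C}g|^2=\mathbb E\,\mathrm{dist}^2(g,\mathcal C^\circ)$, where $g$ is standard Gaussian. For other convex cones one takes the closure. If $y=y(g)\in\mathcal C$, then $\langle g,y\rangle\le\langle\Pi_{\mathcal C}g,y\rangle$, so

$$
\mathbb E\langle g,y\rangle\le\delta(\mathcal C)^{1/2}\,(\mathbb E|y|^2)^{1/2}.\tag{4}
$$

We use the Gaussian Poincaré inequality and the following four facts.

- **(F1)** [2, Theorem 7.1]. Let $\mathcal C$ be a convex cone with statistical dimension $\delta$, and put $p_\delta(t)=4e^{-t^2/(8(\delta+t))}$ for $t>0$. The kernel of a standard Gaussian matrix with $m$ rows meets $\mathcal C\setminus\{0\}$ with probability at most $p_\delta(t)$ if $m\ge\delta+t$. The probability is at least $1-p_\delta(t)$ if $m\le\delta-t$.
- **(F2)** (Chevet's inequality and concentration [7].) For fixed $K,L$ and standard Gaussian $G\in\mathbb S^n$, the $L^4$ norm of $\|KGL\|$ is at most $C(\|K\|_F\|L\|+\|K\|\|L\|_F)$.
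- **(F3)** (Bernstein's inequality on a net [7].) For independent standard Gaussian $v_j\in\mathbb R^k$ and weights $w_j\ge0$,
$$\mathbb E\Big\|\sum_jw_j(v_jv_j^\top-I)\Big\|\le C\Big(\sqrt{k\|w\|_\infty\|w\|_1}+k\|w\|_\infty\Big).$$
- **(F4)** [8]. If $\ell\ge4k$, then $\sum_{j\le\ell}v_jv_j^\top\succeq(\ell/16)I$ with probability at least $1-e^{-\ell/32}$.

## 3. The Threshold for a General Covariance

We first separate the parameter count from the cost of relaxation. Define

$$
\mathcal K=\{(x,S)\in\mathbb R\times\mathbb S^n:\ S\succeq0,\ \langle B_Q,S\rangle\le\beta x\},\qquad\Delta=\delta(\mathcal K),\qquad m^\ast=d-1+\Delta.
$$

**Lemma 3.1 (Location of the transition).** *Fix $U$ and $t>0$. Program (2) succeeds with probability at least $1-p_\Delta(t)$ if $m\ge m^\ast+t$, and at most $p_\Delta(t)$ if $m\le m^\ast-t$. For independent standard Gaussians $\xi\in\mathbb R$ and $G\in\mathbb S^n$,*

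$$
\Delta=\mathbb E\min_{t\ge0}\Big[(\xi+t\beta)^2+\|(G-tB_Q)_+\|_F^2\Big].\tag{5}
$$

*Proof.* The space $\mathcal T=\{H\in\mathbb S^V:QHQ=0\}$ has dimension $d$ and contains the unit vector $E=(B-QBQ)/\beta$. Let $\mathcal T'$ be the orthogonal complement of $E$ in $\mathcal T$. Decompose $H\in\mathbb S^V$ orthogonally as $H'-xE+S$, with $H'\in\mathcal T'$ and $S=QHQ$. Then $\langle B,H\rangle=\langle B_Q,S\rangle-\beta x$.

Put $Y^\ast=\Sigma^{1/2}M^\ast\Sigma^{1/2}$. If $Y^\ast+H\succeq0$ costs no more than $Y^\ast$, then $(x,S)\in\mathcal K$. Conversely, if $(x,S)$ is interior to $\mathcal K$, then $S\succ0$. For small $\varepsilon>0$, the matrix $Y^\ast+\varepsilon H$ is then positive definite and strictly cheaper.

If $m\le d-1$, then $\mathcal G(\mathcal T')=\mathbb R^m$ almost surely, and the program fails. Otherwise $\mathcal G$ is almost surely injective on $\mathcal T'$. Condition on this restriction and project out its range. What remains is a standard Gaussian map in $(x,S)$ with $m-d+1$ rows. The program succeeds if its kernel misses $\mathcal K\setminus\{0\}$, and fails if its kernel meets $\operatorname{int}\mathcal K$. Apply (F1) to $\mathcal K$ and to $\{0\}\cup\operatorname{int}\mathcal K$.

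Finally, $\mathcal K^\circ=\{(-t\beta,\ tB_Q-Z):t\ge0,\ Z\succeq0\}$, which gives (5). ∎

The two terms in (5) compete. A large $t$ removes the positive eigenvalues of $G-tB_Q$, but costs about $t^2\beta^2$. The next theorem finds the balance for any spectrum.

**Theorem 3.2 (General covariance and weight).** *Fix $\Sigma,\Gamma\succ0$ and $U$. Define $\lambda>\mu_1$ and $\Lambda$ by*

$$
\sum_{j=1}^n(\lambda-\mu_j)_+^2=\beta^2,\qquad\Lambda=\frac{\beta^2}{\lambda}\sum_{j=1}^n\frac1{\mu_j+\lambda}.
$$

*Then $c\Lambda\le\Delta\le1+C\Lambda$ for absolute constants $c,C>0$.*

*Proof.* Put $K=(B_Q+\lambda I)^{-1}$.

*Upper bound.* Let $Z=\|K^{1/2}GK^{1/2}\|$. By (F2), $\mathbb EZ^2\le C\,\mathrm{Tr}K/\lambda$. Since $G\preceq Z(B_Q+\lambda I)$, we have $G-2ZB_Q\preceq Z(\lambda I-B_Q)$. Taking $t=2Z$ in (5) and using eigenvalue monotonicity gives $\Delta\le1+5\beta^2\,\mathbb EZ^2$.

*Lower bound.* Put $h^2=\lambda\,\mathrm{Tr}K$, so that $\sqrt\Lambda=h\beta/\lambda$. Let $W$ project onto the eigenvectors of $B_Q$ with $\mu_j<\lambda$, and let $k\ge1$ be its rank. Then $k\le2h^2$ and $\beta^2\le k\lambda^2$. The matrix $J=\lambda K/h$ satisfies

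$$
\mathrm{Tr}J=h,\qquad\|J\|\le1/h,\qquad\|J\|_F\le1,\qquad\mathrm{Tr}(B_QJ^2)\le\lambda.
$$

Set $F=(I+JG)W$, $S=FF^\top$ and $x=\langle B_Q,S\rangle/\beta$, so that $(x,S)\in\mathcal K$. Odd moments of $G$ vanish and $\mathbb E[GJG]=((\mathrm{Tr}J)I+J)/2$. Hence

$$
\mathbb E\langle G,S\rangle=2\,\mathbb E\,\mathrm{Tr}(GJGW)\ge hk.
$$

By (F2), $\mathbb E\|F\|^4\le C$. Therefore $\mathbb E\|S\|_F^2\le Ck\le C(k\lambda/\beta)^2$. Also

$$
\beta x\le2k\lambda+2\|B_Q^{1/2}JGW\|_F^2.
$$

The squared norm here is a nonnegative Gaussian quadratic form with mean at most $k\lambda$, so its second moment is at most $3k^2\lambda^2$. Thus $\mathbb Ex^2\le C(k\lambda/\beta)^2$ as well.

After a deterministic rescaling, we have a function $(x,S)\in\mathcal K$ of $G$ with

$$
\mathbb E\big(x^2+\|S\|_F^2\big)\le1,\qquad\mathbb E\langle G,S\rangle\ge c\sqrt\Lambda.\tag{6}
$$

Now apply (4). ∎

## 4. The Convex Wall

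For the weight $\Gamma=\Sigma^\theta$ we have $B=\mathrm{diag}(j^a)$ with $a=s(1-\theta)$. PhaseLift corresponds to $a=s$. For $a>0$, interlacing gives

$$
j^a\le\mu_j\le(j+D)^a.\tag{7}
$$

**Definition 4.1 (Spectral constants).** For $a>1$, put $\Omega_a=(\pi/a)/\sin(\pi/a)$. For $a>0$, define

$$
L_a(k)=\begin{cases}V^{1-a}/(1-a),&a<1,\\ \log(V/k),&a=1,\\ k^{1-a},&a>1,\end{cases}
\qquad
I_a=\begin{cases}\dfrac{2a^2}{(a+1)(2a+1)},&a\le1,\\[3mm] \dfrac{(2a-1)^3\sin\frac{2\pi}{2a-1}}{4\pi(2a+1)(2a-3)}\,\Omega_a^{\frac{4a}{2a-1}},&a>1.\end{cases}
$$

The value at $a=3/2$ is defined by continuity. With $\gamma=\min(a+1,2)$ and $\alpha=2a+1-\gamma$, set

$$
\kappa_a=\tfrac12\min_{y>0}\big(y^{-\alpha}+I_ay^\gamma\big)=\frac{2a+1}{2\gamma}\Big(\frac{\gamma I_a}{\alpha}\Big)^{\alpha/(2a+1)}.
$$

The following lemma, proved in Appendix A, evaluates the second term of (5) when the number of positive eigenvalues is of order $k$.

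**Lemma 4.2 (Positive part).** *Fix $a>0$, assume (7), and let $D\ll k\ll V$. With $\tau^2=L_a(k)/k^a$,*

$$
\frac{\|(\sqrt2\,G-\tau B_Q)_+\|_F}{\sqrt{k^{a+1}L_a(k)}}\longrightarrow\sqrt{I_a}\quad\text{in }L^2.
$$

As a consequence, the ground truth affects the leading term of $\Delta$ only through $\beta$.

**Proposition 4.3 (Excess for a power-law cost).** *Fix $a>0$ and let $B=\mathrm{diag}(j^a)$. Take a deterministic sequence of rank-$D$ projections $P$ for which $k_0:=\beta^{2/(2a+1)}=o(V)$. Put $\mathcal E=k_0^{a+1}L_a(k_0)$. Then $\Delta\asymp\mathcal E$. If also $D=o(k_0)$, then $\Delta\sim\kappa_a\mathcal E$.*

*Proof.* Since $\beta^2\ge\mathrm{Tr}(PB^2)\ge\sum_{j\le D}j^{2a}$, we have $D=O(k_0)$. By (7), $\sum_j(\lambda-\mu_j)_+^2\le\lambda^{2+1/a}$, so $\lambda\ge k_0^a$.

At the trial value $\lambda'=(2Ck_0)^a$, at least $Ck_0-D-1$ indices satisfy $\mu_j\le2^{-a}\lambda'$. For a large constant $C$, they contribute more than $\beta^2$ to the sum. Hence $\lambda\asymp k_0^a$, and

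$$
\Lambda\asymp k_0^{a+1}\sum_{j\le n}(j^a+k_0^a)^{-1}\asymp\mathcal E.
$$

Since $\mathcal E\gtrsim1$, Theorem 3.2 gives the first claim.

Now let $D=o(k_0)$. For fixed $y>0$, apply Lemma 4.2 with $k=yk_0$ and put $t_y=\tau/\sqrt2$. Since $\mathcal E\to\infty$, we have in $L^1$

$$
\frac{(\xi+t_y\beta)^2}{\mathcal E}\to\frac{y^{-\alpha}}2,\qquad\frac{\|(G-t_yB_Q)_+\|_F^2}{\mathcal E}\to\frac{I_ay^\gamma}2.
$$

Choosing the best $y$ gives $\limsup\Delta/\mathcal E\le\kappa_a$.

For the reverse bound, fix a grid $y_1<\dots<y_\ell$. The first term in (5) is at least $(t\beta-|\xi|)_+^2$, which increases with $t$. The second term decreases with $t$. Up to $o_P(1)$, the minimum in (5) divided by $\mathcal E$ is therefore at least

$$
\tfrac12\min\Big\{y_1^{-\alpha},\ I_ay_\ell^\gamma,\ \min_{i<\ell}\big(y_{i+1}^{-\alpha}+I_ay_i^\gamma\big)\Big\}.
$$

Apply Fatou's lemma, then widen and refine the grid. ∎

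It remains to compute $\beta$. For real $r$, write

$$
N_r=\sum_{j=1}^Vj^{-r}u_ju_j^\top,\qquad\sigma_r=\sum_{j=D+1}^Vj^{-r}.
$$

Up to normalisation, $N_s$ is the matrix $N^\ast$ that governs the Hessian in [1]. The estimates we need are proved in Appendix B.

**Lemma 4.4 (Compressed spectrum).** *Fix $r\in\mathbb R$ and let $R\to\infty$.*

1. *Always, $\|N_r^{-1}\|=O_P(1/\sigma_r)$ and $\mathrm{Tr}N_r^{-1}\asymp_PD/\sigma_r$.*
2. *If $r\le0$, then $\|N_r/\sigma_r-I\|=o_P(1)$.*
3. *If $0<r\le1$, then $\mathrm{Tr}N_r^{-i}\sim_PD/\sigma_r^i$ for $i=1,2$.*
4. *If $r>1$ and $D\to\infty$, then $\mathrm{Tr}N_r^{-1}\sim_P(D/\Omega_r)^r$.*

**Theorem 4.5 (The convex wall).** *In the power-law regime, the PhaseLift threshold satisfies $m^\ast\asymp_P\bar m$. More precisely:*

*(i) If $0<s<1$, then*
$$
m^\ast\sim_P\frac{\kappa_s}{1-s}\left(\frac{(1-s)(1+s^2)}{1+s}\right)^{\frac{s+1}{2s+1}}VD\,R^{\frac s{2s+1}}.
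$$

*(ii) If $s=1$, then*
$$
m^\ast\sim_PVD\left(\frac{R\log R}{96}\right)^{1/3}.
$$

*(iii) If $s>1$, then*
$$
m^\ast\sim_P\kappa_s\left(\frac{2V^{s+1}}{s+1}\,\mathrm{Tr}N_s^{-1}\right)^{\frac2{2s+1}}.
$$
*If in addition $D\to\infty$, then*
$$
m^\ast\sim_P\kappa_s\left(\frac2{(s+1)\Omega_s^s}\right)^{\frac2{2s+1}}VD\,R^{\frac1{2s+1}}.
$$

*For fixed $\varepsilon>0$, the success probability given $U$ tends in probability to one when $m\ge(1+\varepsilon)m^\ast$, and to zero when $m\le(1-\varepsilon)m^\ast$.*

*Proof.* Here $B=\Sigma^{-1}$ and $P=\Sigma^{1/2}UN_s^{-1}U^\top\Sigma^{1/2}$. By (3) and Lemma 4.4(2),

$$
\begin{aligned}
\beta^2&=2\,\mathrm{Tr}(N_s^{-1}N_{-s})-\mathrm{Tr}\big((N_s^{-1}N_0)^2\big)\\
&=(1+o_P(1))\frac{2V^{s+1}}{s+1}\mathrm{Tr}N_s^{-1}-(1+o_P(1))V^2\,\mathrm{Tr}N_s^{-2}.
\end{aligned}
$$

For $s<1$, use Lemma 4.4(3) and $\sigma_s\sim V^{1-s}/(1-s)$. For $s\ge1$, the ratio of the second term to the first is $O_P(V^{1-s}/\sigma_s)=o_P(1)$. This gives

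$$
\beta^2\sim_P\begin{cases}\frac{(1-s)(1+s^2)}{1+s}\,DV^{2s},&s<1,\\ DV^2/\log R,&s=1,\\ \frac2{s+1}V^{s+1}\,\mathrm{Tr}N_s^{-1},&s>1.\end{cases}\tag{8}
$$

In the last case $\mathrm{Tr}N_s^{-1}\asymp_PD^s$. In all three cases, $D/k_0$ and $k_0/V$ therefore tend to zero in probability.

Apply Proposition 4.3 along subsequences on which these limits hold almost surely. This yields $\Delta\sim_P\kappa_sk_0^{s+1}L_s(k_0)$. Substitute (8), and use Lemma 4.4(4) for the last formula in (iii). At $s=1$, note that $L_1(k_0)\sim_P\frac13\log R$ and $\kappa_1/3=96^{-1/3}$.

Finally, $d=o_P(\Delta)$, so $m^\ast\sim_P\Delta$. Lemma 3.1 gives the transition. ∎

At fixed rank, the exponent of $V$ rises from $1$ to $4/3$ as $s$ goes from $0$ to $1$, and then falls back towards $1$. For $s>1$ the threshold has order $(V^{s+1}D^s)^{2/(2s+1)}$, a power of the reciprocal curvature scale in [1].

**Remark 4.6 (A random leading constant).** For fixed $D$ and $s>1$, the matrix $N_s$ converges almost surely to $\sum_{j\ge1}j^{-s}u_ju_j^\top$. The transition is sharp for each ground truth, but its location varies between ground truths at leading order.

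## 5. Collapse below the Wall

A program that misses $M^\ast$ could still return a close approximation. We rule this out far below the threshold, using the aggregate error metric of [1].

**Theorem 5.1 (Collapse).** *In the power-law regime, suppose $m=o(\bar m)$. Uniformly over PhaseLift minimisers $\hat X$,*

$$
\frac{\mathrm{Tr}\hat X}{\mathrm{Tr}M^\ast}=o_P(1),\qquad\frac{\|\hat X-M^\ast\|_F}{\|M^\ast\|_F}\ge1-o_P(1).
$$

*Proof.* We remove most of the trace of $M^\ast$ and then restore the measurements cheaply.

*Removing the trace.* Fix $\varepsilon\in(0,1)$. Let $\Pi$ project $\mathbb R^D$ onto the span of the $u_j$ with $j\le\varepsilon D$. Write $Z=U(I-\Pi)=Z_1+Z_2$, where $Z_1$ keeps the rows $j\le\varepsilon V$ and $Z_2$ keeps the others. Put

$$
X_0=U\Pi U^\top+Z_1Z_1^\top.
$$

With probability tending to one,

$$
\mathrm{Tr}X_0\le\varepsilon D\|U\|^2+\sum_{j\le\varepsilon V}|u_j|^2\le3\varepsilon VD.
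$$

Let $E_0=\Sigma^{1/2}(M^\ast-X_0)\Sigma^{1/2}$ and $\rho=\|E_0\|_F$, which is positive almost surely. Since $M^\ast-X_0=ZZ_2^\top+Z_2Z_1^\top$,

$$
\rho\le2\,\|\Sigma^{1/2}Z\|\,\|\Sigma^{1/2}Z_2\|_F.
$$

The rows $j\le\varepsilon D$ of $Z$ vanish, so (F3) gives

$$
\|\Sigma^{1/2}Z\|^2\le\Big\|\sum_{j>\varepsilon D}j^{-s}u_ju_j^\top\Big\|=O_P(\sigma_s).
$$

Also $\|\Sigma^{1/2}Z_2\|_F^2=O_P(DV^{1-s})$, and (8) gives $\beta^2=O_P(DV^{s+1}/\sigma_s)$. Hence $\rho\beta=O_P(VD)$, with constants depending on $\varepsilon$.

*Restoring the measurements.* Fix $\eta\in(0,1)$, condition on $U$, and view $\mathbb S^n$ as the $Q$-block of $\mathbb S^V$. Consider the convex cone

$$
\mathcal K_\eta=\Big\{S-\frac{x}{\eta\rho}E_0:\ (x,S)\in\mathcal K\Big\}.
$$

Let $G$ be standard Gaussian in $\mathbb S^V$, and build the pair in (6) from its $Q$-block. The corresponding $y\in\mathcal K_\eta$ satisfies $\mathbb E\langle G,y\rangle\ge c\sqrt\Lambda-1/\eta$ and $\mathbb E\|y\|_F^2\le4/\eta^2$. By (4),

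$$
\delta(\mathcal K_\eta)^{1/2}\ge\tfrac12\big(c\eta\sqrt\Lambda-1\big).
$$

Theorems 3.2 and 4.5 give $\Lambda\asymp_P\bar m\gg m$. By (F1), $\ker\mathcal G$ contains a nonzero point of $\mathcal K_\eta$ with probability tending to one. At this point $x>0$, because $x=0$ forces $S=0$.

Rescale so that $x=\eta\rho$. Then $S\succeq0$, $\mathcal G(S)=\mathcal G(E_0)$ and $\langle B,S\rangle\le\eta\rho\beta$. Thus $X_0+\Sigma^{-1/2}S\Sigma^{-1/2}$ is feasible, with trace at most $3\varepsilon VD+\eta\rho\beta$. Choosing $\varepsilon$ small and then $\eta$ small proves $\mathrm{Tr}\hat X=o_P(VD)$.

*The error.* All nonzero eigenvalues of $M^\ast$ are $(1+o_P(1))V$. Hence $\mathrm{Tr}M^\ast\sim_PVD$ and

$$
\langle\hat X,M^\ast\rangle\le\|M^\ast\|\,\mathrm{Tr}\hat X=o_P(\|M^\ast\|_F^2).
$$

Apply Cauchy–Schwarz to $\langle M^\ast-\hat X,M^\ast\rangle$. ∎

The factored objective responds differently to skew, since a linear change of variables preserves local minima.

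**Corollary 5.2 (Separation from Burer–Monteiro).** *In the power-law regime, let $C_1VD\le m=o(\bar m)$, where $C_1$ is a large absolute constant. With probability tending to one, every local minimiser $F\in\mathbb R^{V\times D}$ of $\sum_i\langle A_i,FF^\top-M^\ast\rangle^2$ satisfies $FF^\top=M^\ast$. On the same instance, PhaseLift has relative error at least $1-o_P(1)$.*

*Proof.* In the variable $\Sigma^{1/2}F$, the loss is that of isotropic sensing. For $m\ge C_1VD$, the map $\mathcal G/\sqrt m$ has rank-$2D$ restricted isometry constant at most $1/20$ with probability tending to one [9]. Under this condition every local minimum recovers the ground truth [10]. The second claim is Theorem 5.1. ∎

**Remark 5.3 (Strong skew at fixed size).** The order of limits matters. Fix $V$, $D$ and a factor $U$ whose top $D\times D$ block is invertible, and let $s\to\infty$. Then $\beta^2\le2\,\mathrm{Tr}(N_s^{-1}N_{-s})\le C_U(VD)^s$.

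Put $q=\lfloor\sqrt{VD}\rfloor$ and take $t=x^{-s}$ in (5), with $\sqrt{VD}<x<q+1$. Then $t\beta\to0$, and $t\mu_j\to\infty$ for $j>q$. Only a block of size at most $q$ contributes to the positive part in the limit, so

$$
\limsup_{s\to\infty}m^\ast\le d+\tfrac14q(q+1)\le\tfrac54VD+\tfrac14\sqrt{VD}.
$$

This is below the budget $1.5VD$ used in [1], and is consistent with the benefit from skew reported there.

## 6. Weight-Dependent Walls

### 6.1 Partial whitening

The weight $\Gamma=\Sigma$ gives $B=I$ and restores the isotropic threshold. It also ignores the fact that the whitened ground truth is concentrated on common coordinates. Intermediate powers of $\Sigma$ can use that information.

**Theorem 6.1 (Phase diagram).** *In the power-law regime, let $\Gamma=\Sigma^\theta$ with $\theta\in[0,1)$ fixed. Put $a=s(1-\theta)$ and $\bar s=\min\{\max(s,1),\,2a+1\}$. Then*

$$
m^\ast=d-1+VD\,R^{\chi+o_P(1)},\qquad\chi=1-\frac{\bar s\,\min(a+1,2)}{2a+1}.
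$$

*If $1<a<(s-1)/2$, then $m^\ast=d+O_P(D^2)$.*

*Proof.* We have $\mathrm{Tr}(PB^2)=\mathrm{Tr}(N_s^{-1}N_{s-2a})=\sum_jj^{2a}P_{jj}$. This is at least $\mathrm{Tr}N_s^{-1}/\|N_{s-2a}^{-1}\|$.

Since $P_{jj}\le\min(1,\ j^{-s}|u_j|^2\|N_s^{-1}\|)$, it is at most $D^{2a+1}+O_P(D\sigma_{s-2a}/\sigma_s)$. The first term is absorbed because $\sigma_{s-2a}\ge D^{2a}\sigma_s$. Lemma 4.4(1) therefore gives

$$
k_0^{2a+1}=\beta^2\asymp_PD\,\sigma_{s-2a}/\sigma_s.
$$

Using $\sigma_r=D^{1-r}R^{(1-r)_++o(1)}$, we obtain $k_0/V=R^{-\bar s/(2a+1)+o_P(1)}$. Proposition 4.3 then gives

$$
\Delta=V^2(k_0/V)^{\min(a+1,2)}R^{o_P(1)},
$$

which is the first claim. If $1<a<(s-1)/2$, then $k_0\asymp_PD$ and $\Delta\asymp_Pk_0^2$. ∎

For $s>1$, the choice $\theta=(s+1)/(2s)$ gives $\chi=-\min\{(s-1)/2,1\}$. Its threshold is $(1+o_P(1))VD$, one third of the fully whitened value. For $s>3$ and fixed rank, a suitable power leaves only $O_P(1)$ measurements above the parameter count.

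### 6.2 Zipf's law as the boundary

The exponent that is worst for PhaseLift is also the smallest at which reweighting can reach the parameter count.

**Theorem 6.2 (Reaching the parameter count).** *Consider the power-law regime.*

1. *If $s\ge1$, there are deterministic diagonal weights $\Gamma\succ0$ with $m^\ast\sim_PVD$.*
2. *If $s<1$, every deterministic sequence of weights $\Gamma\succ0$ satisfies $m^\ast\ge(1+c(1-s))VD$ with probability tending to one. Here $c>0$ is absolute.*

*Proof.* (1) Theorem 6.1 covers $s>1$. For $s=1$, fix $\varepsilon\in(0,1)$. Choose $\Gamma$ so that $B$ is diagonal, with entries $\varepsilon$ for $j\le\varepsilon V$ and $1$ otherwise.

By Lemma 4.4(1), $\sum_{j>\varepsilon V}P_{jj}=O_P(D/\log R)$. Hence $\beta^2\le(2\varepsilon^2+o_P(1))D$. Also $\lambda\ge\varepsilon$ and $\sum_j\mu_j^{-1}\le\mathrm{Tr}B^{-1}\le2V$. It follows that $\Lambda\le(4\varepsilon+o_P(1))VD$. Let $\varepsilon$ tend to zero slowly and apply Theorem 3.2.

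(2) Let $b$ be the $\lceil V/2\rceil$-th smallest eigenvalue of $B$. The matrix $\Sigma^{1/2}B^2\Sigma^{1/2}$ has the same spectrum as $B\Sigma B\succeq V^{-s}B^2$. At least $V/2$ of its eigenvalues are therefore at least $b^2V^{-s}$. By rotation invariance, (F4) and Lemma 4.4(3), with probability tending to one,

$$
\beta^2\ge\mathrm{Tr}\big(N_s^{-1}U^\top\Sigma^{1/2}B^2\Sigma^{1/2}U\big)\ge\frac{b^2V^{1-s}}{32}\,\mathrm{Tr}N_s^{-1}\ge c(1-s)b^2D.
$$

For large $R$, interlacing gives at least $V/3$ indices with $\mu_j\le b$. Thus $\lambda\le b+\beta\sqrt{3/V}$, and

$$
\Lambda\ge\frac{V\beta^2}{6\big(b+\beta\sqrt{3/V}\big)^2}\ge c'\min\{V\beta^2/b^2,\ V^2\}\ge c''(1-s)VD.
$$

Conclude with Theorem 3.2 and $d\sim VD$. ∎

## 7. Discussion

### 7.1 Relation to prior work

**Non-uniform sampling.** Salakhutdinov and Srebro [5] identified the mechanism by which the trace norm overfits a heavily observed block. For noisy matrix completion with a two-block sampling distribution, they argued that order $V^{4/3}$ samples can be necessary. Their heavy block has size $V^{2/3}$, which matches our $k_0$ at $s=1$ and fixed rank, up to a logarithm. They also introduced partially weighted trace norms and found that the exponent $0.9$ beat full weighting on Netflix data. Our results concern noiseless dense measurements. They give matching upper and lower thresholds, with constants, for every power law, and prove that partial weighting beats full weighting when $s>1$.

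**Phase transitions and weights.** Isotropic thresholds were studied in [3, 4] and extended to other ensembles in [11]. The conic method behind Lemma 3.1 comes from [2, 6]. Condition-number comparisons of statistical dimensions [12] do not give a superlinear lower bound here. Weighted nuclear norms have been analysed through leverage scores [13] and prior subspace information [14, 15]. To our knowledge, the two-sided formula of Theorem 3.2 and the thresholds of §§4–6 are new.

**Convex and factored recovery.** Yalcin, Ma, Lavaei and Sojoudi [16] constructed special instances on which either approach beats the other. Corollary 5.2 gives a separation for a random ensemble, over a range of sample sizes that is polynomially wide in $V/D$.

**Random matrices.** Appendix A uses an infinite-mass version of Pastur's equation, derived by the standard Gaussian method [17]. Lemma 4.4(4) is an instance of the known implicit-regularisation equation for random projections [18]. We include a proof for our regime.

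### 7.2 Limitations and practical implications

1. **Model.** The measurements are noiseless and dense Gaussian. We make no claim about rank-one measurements or matrix completion.
2. **Asymptotics.** The sharp constants require fixed $s$ and $V/D\to\infty$. The powers in (1) are small, so the additive term $d$ matters at moderate sizes. We ran no experiments, and our results do not exclude a separate tolerance wall in those of [1].
3. **Weights.** Reweighting requires knowledge of $\Sigma$. The lower bound in Theorem 6.2 covers deterministic positive definite weights, and does not cover weights adapted to the data.

## 8. Conclusion

Exact arithmetic does not remove PhaseLift's sensitivity to a power-law spectrum. For Gaussian ground truths and $V/D\to\infty$, every fixed $s>0$ makes its sample complexity superlinear, with the largest gap at $s=1$. From that same exponent onwards, a suitable weight brings a single semidefinite program down to the parameter count, to leading order.

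## Appendix A. Proof of Lemma 4.2

By orthogonal invariance, take $B_Q$ diagonal. Put $H=\sqrt2\,G$ and $h=\tau k^a$, so that $kh^2=k^{a+1}L_a(k)\to\infty$.

The quantity $\|(H-\tau B_Q)_+\|_F$ is a $\sqrt2$-Lipschitz function of $G$, so its variance is at most $2$. It therefore suffices to show that its square, divided by $kh^2$, tends to $I_a$ either in probability or in expectation.

### A.1 Slow growth: $a\le1$

Here $h^2/k\to\infty$. Choose an integer $\ell$ with $\ell/k\to\infty$ so slowly that $\ell=o(h^2)$ and $\sum_{j>\ell}\mu_j^{-1}\sim L_a(k)$. Split the matrix after index $\ell$:

$$
H-\tau B_Q=\begin{pmatrix}H_1-B_1&X\\X^\top&H_2-B_2\end{pmatrix}.
$$

The entries of $X$ are independent standard Gaussians. We have $\mathrm{Tr}B_2^{-1}\sim L_a(k)/\tau=h$ and $h\|B_2^{-1}\|\to0$. By (F2) and (F3),

$$
\|H_1\|=o_P(h),\qquad\|B_2^{-1/2}H_2B_2^{-1/2}\|=o_P(1),\qquad\|XB_2^{-1}X^\top-hI\|=o_P(h).
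$$

Uniformly in $x\in[0,2h]$, the matrix $B_2+xI-H_2$ thus lies between $(1-o_P(1))B_2$ and $(1+o_P(1))B_2$. With probability tending to one, the number $\mathcal N(x)$ of eigenvalues of $H-\tau B_Q$ above $x$ equals the number of positive eigenvalues of the Schur complement

$$
H_1-B_1-xI+X(B_2+xI-H_2)^{-1}X^\top=(h-x)I-B_1+o_P(h).
$$

The error is in operator norm and is uniform in $x$. Hence $\mathcal N(2h)=0$ with probability tending to one. By (7) and $D=o(k)$, we also have $\mathcal N(uh)/k\to(1-u)_+^{1/a}$ in probability, uniformly on $[0,2]$. Therefore, in probability,

$$
\frac{\|(H-\tau B_Q)_+\|_F^2}{kh^2}=\int_0^\infty2u\,\frac{\mathcal N(uh)}k\,du\longrightarrow\int_0^12u(1-u)^{1/a}\,du=I_a.
$$

### A.2 Fast growth: $a>1$

Here $h=\sqrt k$. Put $p=1/a$, $B'=B_Q/k^a$, $H'=H/\sqrt k$ and $M=B'+H'$. Let $\nu_k$ be $1/k$ times the expected eigenvalue counting measure of $M$. Since $H$ and $-H$ have the same law, we must show that $\int_{x<0}x^2\,d\nu_k\to I_a$.

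**Limiting equation.** Fix $z$ with $\eta=\operatorname{Im}z>0$. Define

$$
\mathcal R=(M-z)^{-1},\qquad g=k^{-1}\mathrm{Tr}\mathcal R,\qquad\bar g=\mathbb Eg,\qquad\omega_k=z+\bar g.
$$

Gaussian integration by parts gives $\mathbb E[H'\mathcal R]=-\mathbb E[g\mathcal R+\mathcal R^2/k]$. Hence

$$
(B'-\omega_k)\,\mathbb E\mathcal R=I+\mathbb E[(g-\bar g)\mathcal R]+k^{-1}\mathbb E\mathcal R^2.\tag{9}
$$

We have $\mathbb E\|\mathcal R\|_F^2=k\operatorname{Im}\bar g/\eta$. For any fixed matrix $K$, the Poincaré inequality gives

$$
\mathrm{Var}\big(k^{-1}\mathrm{Tr}(K\mathcal R)\big)\le\frac2{k^3}\,\mathbb E\|\mathcal RK\mathcal R\|_F^2\le\frac{2\|K\|^2\operatorname{Im}\bar g}{k^2\eta^3}.
$$

Multiply (9) by $(B'-\omega_k)^{-1}$, whose norm is at most $1/\operatorname{Im}\omega_k\le1/\operatorname{Im}\bar g$, and take traces. With $f_k(\omega)=k^{-1}\mathrm{Tr}(B'-\omega)^{-1}$, Cauchy–Schwarz yields

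$$
|\omega_k-z-f_k(\omega_k)|\le\frac2{k^2\eta^3}+\frac1{k\eta}.
$$

By (7), locally uniformly in the upper half-plane,

$$
f_k(\omega)\to f(\omega):=\int_0^\infty\frac{dx}{x^a-\omega}=\Omega_a(-\omega)^{p-1}.
$$

Splitting the sum at $j=k(2|\omega|+1)^p$ shows that $|f_k(\omega)|\le C_\eta(1+|\omega|^p)$ whenever $\operatorname{Im}\omega\ge\eta$. Since $p<1$, the sequence $\omega_k$ is bounded. Every limit point solves

$$
z=\omega-f(\omega),\qquad\operatorname{Im}\omega>0.\tag{10}
$$

Taking imaginary parts shows that any solution satisfies $\int_0^\infty|x^a-\omega|^{-2}dx<1$. Subtracting the equations for two solutions and using Cauchy–Schwarz then proves uniqueness.

Thus $\bar g(z)\to\omega(z)-z$. By the continuity theorem for Herglotz functions, $\nu_k$ converges vaguely to the measure $\nu$ in the Nevanlinna representation of $\omega$.

**Negative tail.** Put $K=(B'+C_0I)^{-1}$ and $Z=\|K^{1/2}H'K^{1/2}\|$. By (F2), $\mathbb EZ\le C\,C_0^{(p-2)/2}\le1/2$ for a large constant $C_0$. Also $\mathrm{Var}Z=O(1/k)$, so $\mathbb P(Z>1)\to0$. On the event $Z\le1$ we have $M\succeq-C_0I$.

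Let $\phi=\|M_-\|_F/\sqrt k$, whose variance is at most $2/k^2$. Then

$$
\mathbb E[\phi^2;Z\le1]\le\int_{[-C_0,0]}x^2\,d\nu_k=O(1).
$$

So $\phi$ is tight, and the variance bound makes $\mathbb E\phi$ bounded. Consequently

$$
\int_{x<-C_0}x^2\,d\nu_k\le\mathbb E[\phi^2;Z>1]\le2(\mathbb E\phi)^2\,\mathbb P(Z>1)+2\,\mathrm{Var}\,\phi\to0.
$$

It follows that $\nu$ is supported on $[-C_0,\infty)$ and that $\int_{x<0}x^2\,d\nu_k\to\int_{x<0}x^2\,d\nu$.

**Evaluation.** Let $\mathcal L$ be the upper semicircle from $-C_0-1$ to $0$. For real $x$ other than the endpoints, $\operatorname{Im}\int_{\mathcal L}z^2(x-z)^{-1}dz$ equals $\pi x^2$ between the endpoints and zero outside. It also vanishes at $x=0$. The Nevanlinna representation therefore gives

$$
\pi\int_{x<0}x^2\,d\nu=\operatorname{Im}\int_{\mathcal L}z^2\omega(z)\,dz.
$$

Fubini's theorem applies because the left endpoint is outside the support of $\nu$, while $|z|^2/\operatorname{Im}z$ is bounded near the right endpoint.

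Put $w=-\omega$ and $q=2-p\in(1,2)$. Equation (10) becomes

$$
z=-w\,(1+\Omega_aw^{-q}),\qquad-\pi<\arg w<0.
$$

At the left endpoint, $w$ has a real limit, and this equation forces it to be positive. As $z\to0$, the equation keeps $w$ away from $0$ and $\infty$. Hence $w$ tends to the only root of $w^q=-\Omega_a$ with argument in $[-\pi,0]$, namely $w_0=\Omega_a^{1/q}e^{-i\pi/q}$.

Integrate by parts. The boundary terms are real, and the starting point can be moved along the positive axis without changing the imaginary part. We obtain

$$
\pi\int_{x<0}x^2\,d\nu=-\frac13\operatorname{Im}\int_1^{w_0}w^3(1+\Omega_aw^{-q})^3\,dw.\tag{11}
$$

For $q\ne4/3$, expand the cube and use $\Omega_aw_0^{-q}=-1$. The right side equals

$$
-\frac{\operatorname{Im}w_0^4}3\sum_{i=0}^3\binom3i\frac{(-1)^i}{4-iq}=\frac{q^3\,\Omega_a^{4/q}\sin(4\pi/q)}{2(4-q)(4-2q)(3q-4)}.
$$

Substituting $q=(2a-1)/a$ gives $\pi I_a$. The right side of (11) is continuous in $a$, which covers $a=3/2$. ∎

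## Appendix B. Proof of Lemma 4.4

By passing to subsequences, we may assume that $D$ is constant or tends to infinity.

**The case $r\le0$.** Apply (F3) with $w_j=j^{-r}$. Here $D\|w\|_\infty/\|w\|_1=O(1/R)$ and $\|w\|_1\sim\sigma_r$. This proves (2), and hence (1).

**The case $0<r\le1$.** Fix $\varepsilon\in(0,1)$. Since $D(\varepsilon D)^{-r}=o(\sigma_r)$, (F3) shows that the terms with $j>\varepsilon D$ sum to $\sigma_r(I+o_P(1))$ in operator norm. The other terms form a positive semidefinite matrix of rank at most $\varepsilon D$.

Thus all eigenvalues of $N_r$ are at least $(1-o_P(1))\sigma_r$, and at least $(1-\varepsilon)D$ of them are at most $(1+o_P(1))\sigma_r$. Letting $\varepsilon\to0$ proves (1) and (3).

**The case $r>1$.** Now $\sigma_r\asymp D^{1-r}$. The first $4D$ terms give $\|N_r^{-1}\|=O_P(D^{r-1})$. This follows from (F4) when $D\to\infty$, and from almost sure invertibility when $D$ is constant.

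By (F3), the terms with $j>D/2$ have total norm $O_P(D^{1-r})$. The rest have rank at most $D/2$. Hence at least $D/2$ eigenvalues of $N_r$ are $O_P(D^{1-r})$, which proves (1).

For (4), let $T=\mathrm{Tr}N_r^{-1}$. Let $N^{(j)}$ be $N_r$ with its $j$-th term removed, and put $q_j=u_j^\top(N^{(j)})^{-1}u_j$. The Sherman–Morrison formula gives

$$
D=\sum_{j\le V}\frac{q_j}{j^r+q_j}.\tag{12}
$$

Apply (F4) to the blocks $j\le4D$ and $4D<j\le8D$. Removing one term leaves one block intact. On an event $\mathcal F$ of probability tending to one, we therefore have $\|(N^{(j)})^{-1}\|\le CD^{r-1}$ for every $j$.

Rank-one interlacing gives $|\mathrm{Tr}(N^{(j)})^{-1}-T|\le\|(N^{(j)})^{-1}\|$. Given $N^{(j)}$, the variable $q_j$ has mean $\mathrm{Tr}(N^{(j)})^{-1}$ and variance at most $2D\|(N^{(j)})^{-1}\|^2$. The event $\{\|(N^{(j)})^{-1}\|\le CD^{r-1}\}$ contains $\mathcal F$ and is independent of $u_j$. Hence

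$$
\mathbb E\big[|q_j-T|;\mathcal F\big]\le CD^{r-1/2}.
$$

Replacing each $q_j$ by $T$ in (12) thus has expected error on $\mathcal F$ at most

$$
\sum_j\min\big(1,\ Cj^{-r}D^{r-1/2}\big)=O\big(D^{1-1/(2r)}\big).
$$

On $\mathcal F$ we also have $T\le CD^r$. Comparison with an integral gives

$$
\sum_{j\le V}\frac T{j^r+T}=\Omega_rT^{1/r}+O(1+D^rV^{1-r})=\Omega_rT^{1/r}+o(D).
$$

Therefore $\Omega_rT^{1/r}\sim_PD$. ∎
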